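\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\usepackage[parfill]{parskip}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\FT}{\mathscr{F}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The sharp cost of learning single-index models\\ under a random shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia, Mikulincer and Mossel showed that a random shift of the input mean makes Lipschitz single-index models learnable from a nearly linear number of samples. The factor multiplying the dimension $d$ depends, in an unspecified way, on the Lipschitz constant $L$, the size $\eta$ of the shift and the failure probability $\delta$. We determine how small this factor can be for statistical query algorithms. For constant $\delta$ and large $L$ and $d$ it is $(L/\eta)^{(\pi^2/12+o(1))L^2}$, even with noiseless labels and a known link, and the empirical correlation attains this rate. The reason is that the largest generative exponent of an $L$-Lipschitz link of unit variance is $(\pi^2/24+o(1))L^2$. For fixed $L$, a unit shift and Gaussian label noise, the factor is $(1/\delta)^{(2+o(1))\log\log(1/\delta)/\log\log\log(1/\delta)}$. In particular, no efficient statistical query algorithm reaches an inverse-polynomial failure probability on the whole class, although this is possible without label noise.
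\end{abstract}

\section{Introduction}
Hard instances of high-dimensional learning problems often rely on exact cancellations, and one may hope that a little randomness in the data destroys them. In this work we measure how much of the difficulty survives such a perturbation.

We consider the \emph{randomly shifted single-index model} of Cornacchia, Mikulincer and Mossel~\cite{CMM}. A shift $\alpha\sim\cN(0,\eta^2\mathrm I_d)$, with $\eta\in(0,1]$, is drawn once and revealed to the learner. The learner then has to estimate a signal $w^*\in\mathbb S^{d-1}$ from samples
\begin{equation}\label{eq:model}
x\sim\cN(\alpha,\mathrm I_d),\qquad y=f(\ip{w^*}{x})+\zeta,
\end{equation}
where $\zeta$ is independent noise. Throughout, $Z\sim\cN(0,1)$, and the link $f$ belongs to
\[
\cC_L:=\{f:\R\to\R \;:\; f\text{ is $L$-Lipschitz},\ \E f(Z)=0,\ \E f(Z)^2=1\}.
\]
Without a shift, the known efficient algorithms need a power of $d$ samples, with the power set by the information exponent or the generative exponent of $f$ (\cite{DH,BGJ,DPLB}). The shift replaces $f$ by $f(\cdot+\mu)$, where $\mu=\ip{w^*}{\alpha}\sim\cN(0,\eta^2)$. The insight of \cite{CMM} is that the first Hermite coefficient
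\[
F_1(\mu):=\E[f(Z+\mu)Z]
\]
is then of constant order with good probability, uniformly over a large class of links. As a result $\tilde O(d)$ samples suffice, as they do for a linear function.

Since the power of $d$ is optimal, what is left to improve is the factor in front of it. The usual standard of smoothed analysis would ask for a polynomial in $L$, $1/\eta$ and the inverse failure probability $1/\delta$. We find the true growth in each parameter, with the sharp constant in the exponent. Our results can be summarized as follows:
\begin{center}
\emph{A random shift does not remove the exponent of the hardest Lipschitz link.\\ It changes the base of that exponent from $d^{1/4}$ to $L/\eta$.}
\end{center}

\subsection{Summary of contributions}
\paragraph{Constant failure probability.} We show that the largest information exponent and the largest generative exponent in $\cC_L$ are both $(\pi^2/24+o(1))L^2$ (Theorem~\ref{thm:exp}). We deduce that statistical query (SQ) algorithms need, up to logarithmic factors in $d$,
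\[
d\cdot\min\{L/\eta,\ d^{1/4}\}^{(\pi^2/12-o(1))L^2}
\]
samples to succeed with any constant probability (Theorem~\ref{thm:lower}). We also prove an optimal lower bound on the typical size of $F_1(\mu)$. It gives a matching algorithm when $L/\eta\le d^{1/4}$ (Theorem~\ref{thm:upper}).

\paragraph{Small failure probability.} For every fixed $L>1$ we determine the dependence on $\delta$ under Gaussian label noise. It is slightly superpolynomial, whereas it is polynomial for noiseless labels (Theorem~\ref{thm:conf}).

Both lower bounds come from one construction, a perturbed triangle wave whose level sets have prescribed Hermite moments (Proposition~\ref{prop:levels}).

\subsection{Related work}
\paragraph{Shifted inputs and smoothed analysis.} The closest work is \cite{CMM}. Its small-ball estimate for $F_1$ contains a constant whose dependence on $L$ and $\eta$ is not made explicit, and it proves no computational lower bound. Our proofs do not use its estimates. Smoothed analysis was introduced in \cite{ST}, and the requirement of polynomial dependence on $1/\delta$ is from \cite{BV}. On the hypercube, \cite{KT} learn decision trees efficiently under randomly biased product measures.

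\paragraph{Generative exponent and moment matching.} Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB} introduced the generative exponent $k$ and showed that $d^{\max(1,k/2)}$ samples govern the unshifted problem. They constructed smooth links with any given $k$, by arranging that every level set supports a quadrature rule. Working level by level is their idea. Their theorem does not relate $k$ to the Lipschitz constant of the normalized link, and that relation is what matters after a shift. SQ lower bounds through matching Gaussian moments go back to \cite{DKS}, and \cite{DKZ} match moments with a union of intervals. Noiseless labels, for which the $\chi^2$-divergence is infinite, are treated in \cite{DIKR}. Our Lemma~\ref{lem:sq} is a variant of these arguments and of \cite{FGRVX}.

\paragraph{Periodic links.} High-frequency periodic links are classical hard instances (\cite{SVWX,Sha,SZB}). Their hardness is of order $e^{\Omega(L^2)}$ and is insensitive to shifts. They do not explain our rate: for $\cos(Lz)$ we have $F_1(\mu)=-Le^{-L^2/2}\sin(L\mu)$, so $d\eta^{-2}e^{O(L^2)}$ samples suffice. Our lower bound is superexponential in $L^2$ already for $\eta=1$, and its degree in $1/\eta$ is unbounded.

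\section{Main results for constant failure probability}
\subsection{Exponents of Lipschitz functions}
Let $\gamma$ be the law of $Z$ and $\phi$ its density. Let $(H_j)_{j\ge0}$ be the orthonormal Hermite polynomials of $L^2(\gamma)$, and write $\hat f(j)=\E[f(Z)H_j(Z)]$.

\begin{definition}[\cite{BGJ,DPLB}]
The information exponent and the generative exponent of $f$ are
\[
\cI(f)=\min\{j\ge1:\hat f(j)\ne0\},\qquad \cG(f)=\min\{j\ge1:\E[H_j(Z)\mid f(Z)]\ne0\}.
\]
\end{definition}
Since $\sum_j j\hat f(j)^2=\E f'(Z)^2$, every $f\in\cC_L$ satisfies $\cG(f)\le\cI(f)\le L^2$. Our first result gives the asymptotic maximum of both exponents.

\begin{theorem}\label{thm:exp}
For every $\eps\in(0,\frac1{10})$ and all sufficiently large $L$:
\begin{enumerate}
\item[(a)] Some $f\in\cC_L$ has $\cG(f)>(\frac{\pi^2}{24}-\eps)L^2$.
\item[(b)] If $k=\lceil(\frac{\pi^2}{24}+\eps)L^2\rceil$, then every $f\in\cC_L$ has $\max_{1\le j\le k}|\hat f(j)|\ge e^{-2k}$. In particular $\cI(f)\le k$.
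\end{enumerate}
\end{theorem}
The constant has a simple origin. A triangle wave of slope $L$ and unit variance has frequency $\pi L/\sqrt{12}$. A polynomial of degree $k$ times $\phi$ has almost no frequencies above $\sqrt{2k}$. These two numbers agree when $k=\pi^2L^2/24$. The proof is in Appendix~\ref{app:levels}.

\subsection{Algorithmic implications}
We use the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}, the standard SQ proxy for $n$ samples.

\begin{definition}
Let $n,Q\ge2$. An \emph{$(n,Q)$-algorithm} is a randomized algorithm that makes $Q$ adaptive queries $q:\R^d\times\R\to[0,1]$ and outputs a unit vector $\hat w$. A valid answer to a query with $p=\E q(x,y)$ is any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. The algorithm \emph{weakly recovers} $w^*$ if $|\ip{\hat w}{w^*}|\ge\frac12$. We write $d':=d/\log(nQ)$.
\end{definition}
In the lower bounds $w^*$ is uniform on the sphere and independent of $\alpha$. The algorithm knows $f$, $\alpha$ and the law of $\zeta$, and its success probability is measured against the worst valid oracle.

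\paragraph{Lower bound.} The link of Theorem~\ref{thm:exp}(a) stays hard for most shifts.

\begin{theorem}\label{thm:lower}
For $\eps,\delta\in(0,\frac1{10})$ there is $W_0$ such that, for every $L\ge W_0$, some $f\in\cC_L$ has the following property. Let $\eta\in(0,1]$ and let $\zeta$ have any law, possibly $\zeta=0$. If an $(n,Q)$-algorithm with $d'\ge W_0^4$ weakly recovers $w^*$ with probability greater than $\delta$, then
\[
n\ \ge\ d'\cdot\min\big\{L/\eta,\ (d')^{1/4}\big\}^{(\frac{\pi^2}{12}-\eps)L^2}.
\]
\end{theorem}
When $\eta\le d^{-1/4}$ the bound is $(d')^{(\pi^2/48-o(1))L^2}$. By Theorem~\ref{thm:exp}(b), the algorithm of \cite{DPLB} achieves this exponent on noiseless labels with no shift at all. Shifts of that size therefore leave the leading term of the worst-case exponent unchanged.

\paragraph{Upper bound.} For larger shifts, the lower bound is attained by correlating inputs and labels. This needs no knowledge of $f$ and no non-linearity assumption.

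\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,\frac1{10})$ and $L\ge L_0(\eps,\delta)$. For all $f\in\cC_L$ and $\eta\in(0,1]$,
\[
\pr\Big(|F_1(\mu)|\ge(\eta/L)^{(\frac{\pi^2}{24}+\eps)L^2}\Big)\ge1-\delta/2 .
\]
Suppose also that $\zeta$ is centered with variance at most $1$, and that $n\ge d\,(L/\eta)^{(\pi^2/12+3\eps)L^2}$. Then the direction $\hat w$ of $\sum_{i\le n}y_i(x_i-\alpha)$ satisfies $|\ip{\hat w}{w^*}|\ge1-1/L$ with probability at least $1-\delta$.
\end{theorem}
Thus, in this range, the strategy of \cite{CMM} of using only the first Hermite coefficient is optimal in the worst case. Label transformations and higher moments cannot improve the leading constant of the exponent. Both theorems are proved in Appendix~\ref{app:alg}.

\section{Main results for small failure probability}
We now fix $L$, take $\eta=1$ as in \cite{CMM}, and let $\delta\to0$. Since the shift is drawn only once, confidence cannot be boosted by repetition. Write
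\[
\kappa(\delta):=\frac{\log\log(1/\delta)}{\log\log\log(1/\delta)} .
\]

\begin{theorem}\label{thm:conf}
Fix $L>1$, $\nu>0$ and $\eps\in(0,1)$, and let $\eta=1$. The following hold for all $\delta\le\delta_0(L,\nu,\eps)$.
\begin{enumerate}
\item[(a)] Let $\zeta\sim\cN(0,\nu^2)$. There is $f\in\cC_L$ such that any $(n,Q)$-algorithm with $d'\ge\delta^{-\eps}$ that weakly recovers $w^*$ with probability at least $1-\delta$ has $n\ge d'\,\delta^{-(2-\eps)\kappa(\delta)}$.
\item[(b)] Let $\zeta\sim\cN(0,\nu^2)$ and $n\ge d\,\delta^{-(2+\eps)\kappa(\delta)}$. There is an estimator, using $n$ samples and time polynomial in $n$, that achieves $|\ip{\hat w}{w^*}|\ge1-\delta$ with probability at least $1-\delta$, for every unknown $f\in\cC_L$.
\item[(c)] If $\zeta=0$, the conclusion of (b) holds with $n=d\,\delta^{-O(L^2)}$.
\end{enumerate}
\end{theorem}
Take $\delta=d^{-c}$ in (a), for any $c>0$. It follows that no algorithm with $n$ and $Q$ polynomial in $d$ has failure probability $d^{-c}$ on all of $\cC_L$. This is so even when $L$ is arbitrarily close to $1$, the Lipschitz constant of the linear link. By (c), the obstruction needs label noise, and by (a) any constant amount of Gaussian noise is enough. The proof is in Appendix~\ref{app:conf}.

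All our hard links are piecewise $C^1$ with a corner in $[-1,1]$, so they also satisfy the non-linearity condition in Assumption~1 of \cite{CMM}. In Theorem~\ref{thm:lower} the parameters of that condition depend on $L$. In Theorem~\ref{thm:conf} they stay fixed as $\delta\to0$.

\section{Level sets with prescribed Hermite moments}\label{sec:levels}
Let $h_0,h_1,\dots$ be the Hermite functions, orthonormal in $L^2(\R,dx)$, and put $\bh=(h_0,\dots,h_k)$. The coordinates of $\bh$ span the functions $P\phi$ with $P$ a polynomial of degree at most $k$. Hence, for bounded $g$ and $c\in\R$,
\begin{equation}\label{eq:span}
\int g\,\bh\,dx=c\int\bh\,dx\quad\Longrightarrow\quad \E g(Z)=c\ \text{ and }\ \hat g(1)=\dots=\hat g(k)=0 .
\end{equation}

\begin{proposition}\label{prop:levels}
Fix $\eps\in(0,\frac14]$. Let $\omega\ge\omega_0(\eps)$, $k\le(1-\eps)\omega^2/2$ and $a=(1-2\eps)\pi/\omega$. Let $b:[0,a]\to\R^{k+1}$ be $C^1$, with $|b|,|b'|\le\omega^{-10}$. Then there is a $(1+\omega^{-2})$-Lipschitz function $u:\R\to[0,a]$, supported in $[-3\omega,3\omega]$, such that
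\begin{equation}\label{eq:levels}
\int_{\{u>y\}}\bh\,dx=\Big(1-\eps-\frac{\omega y}{\pi}\Big)\int_\R\bh\,dx+b(y)\qquad\text{for all }y\in[0,a).
\end{equation}
\end{proposition}
With $b=0$ this gives $\cG(u)>k$. In Theorem~\ref{thm:conf} we use $b$ to cancel the moments created by a distant part of the link.

A clipped triangle wave of frequency $\omega$ satisfies \eqref{eq:levels}, for $b=0$, up to an error $e^{-c\omega^2}$. An error of that size would only reproduce the exponential hardness of periodic links, so we remove it by moving the endpoints of every level set. There are two endpoints per period, which is the Nyquist rate for frequencies up to $\omega$. For this reason the correction is stable throughout the range $k\le(1-\eps)\omega^2/2$, and no constant is lost.

\section{Conclusion}
A random shift makes the complexity of Lipschitz single-index models linear in the dimension, at a cost of $(L/\eta)^{(\pi^2/12+o(1))L^2}$ and, under Gaussian label noise, a superpolynomial dependence on the confidence. Our lower bounds concern SQ algorithms. They do not cover lattice methods, which can exploit nearly noiseless labels \cite{SZB}, and it would be interesting to derive them for noisy labels from a standard hardness assumption. Another question is the analogue of the constant $\pi^2/24$ for links of several variables.

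\appendix
\section{Algorithmic results}\label{app:alg}
In each proof, $c,C>0$ may change from line to line and depend only on the parameters that the statement holds fixed.

\subsection{Preliminaries}
Let $Y$ be a label jointly distributed with $Z$. Put $\psi_j(Y)=\E[H_j(Z)\mid Y]$ and
\[
\Lambda_j:=\|\psi_j(Y)\|_2=\sup_{\E T(Y)^2\le1}\E[T(Y)H_j(Z)]\le1,\qquad \Gamma(\rho):=\sum_{j\ge1}\Lambda_j^2\rho^{\max(j,2)} .
\]
Let $P_w$ be the law of $(x,y)$, where $x\sim\cN(0,\mathrm I_d)$ and, given $x$, the label $y$ has the law of $Y$ given $Z=\ip wx$. Let $P_0$ be the product of the marginals of $x$ and $y$.

\begin{lemma}\label{lem:sq}
There is an absolute constant $C_0$ such that the following holds. Let $\delta\in(0,1)$, $\rho\in(0,\frac14]$ and $|t|\le\rho/2$. For a unit vector $v_0$, let $w$ have the uniform law $\Pi$ on $\{w\in\mathbb S^{d-1}:\ip w{v_0}=t\}$. If
\[
d\rho^2\ge C_0\log(nQ/\delta)\qquad\text{and}\qquad n\Gamma(\rho)\le1/32,
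\]
then an $(n,Q)$-algorithm querying $P_w$ weakly recovers $w$ with probability at most $\delta$.
\end{lemma}
\begin{proof}
Write $w=tv_0+\sqrt{1-t^2}\,u$, with $u$ uniform on the unit sphere of $v_0^\perp$. For every unit vector $v$,
\begin{equation}\label{eq:cap}
\Pi(|\ip wv|>\rho)\le\beta:=2e^{-(d-1)\rho^2/8}.
\end{equation}
For independent copies we have $1-|\ip w{w'}|\ge(1-t^2)(1-|\ip u{u'}|)$, and $\ip u{u'}$ has density proportional to $(1-s^2)^{(d-4)/2}$. Since $d$ is large, $\E(1-|\ip w{w'}|)^{-2}\le K^2$ for an absolute $K$. Choose $C_0$ so that $K\beta^{1/4}\le1/(32n)$ and $4Q\beta^{1/8}\le\delta$.

Fix a query $q$, with mean $p_0$ and variance $\sigma^2$ under $P_0$. Put
\[
z=\E_{P_0}[(q-p_0)\psi_1(y)x]\in\R^d,\qquad \Delta(w)=\E_{P_w}q-p_0-\ip zw .
\]
By Cauchy--Schwarz, $|z|\le\sigma\Lambda_1$. Let $S$ be a set with $\Pi(S)\ge\beta^{1/8}$, and let $\E_S$ average over independent $w,w'\sim\Pi(\cdot\mid S)$. We claim that
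\begin{equation}\label{eq:avg}
(\E_S\Delta(w))^2\le\sigma^2\,\E_S\sum_{j\ge2}\Lambda_j^2|\ip w{w'}|^j\le\sigma^2\Big(\Gamma(\rho)+\frac{K\sqrt\beta}{\Pi(S)^2}\Big)\le\frac{\sigma^2}{16n}.
\end{equation}
For the second inequality, bound the sum by $\Gamma(\rho)$ when $|\ip w{w'}|\le\rho$. Otherwise bound it by $(1-|\ip w{w'}|)^{-1}$, and use Cauchy--Schwarz and \eqref{eq:cap}.

For the first inequality, replace $x$ in $P_w$ by $\tau x+\sqrt{1-\tau^2}\,x'$, where $\tau<1$ and $x'$ is an independent standard Gaussian. By Mehler's formula, the new law has density $\sum_{j\ge0}\tau^j\psi_j(y)H_j(\ip wx)$ with respect to $P_0$. The $\E_S$-average of the terms with $j\ge2$ has squared $L^2(P_0)$-norm $\E_S\sum_{j\ge2}\tau^{2j}\Lambda_j^2\ip w{w'}^j$. Applying Cauchy--Schwarz and letting $\tau\to1$ gives the inequality for bounded continuous $q$. Approximation in $L^2(P_0+\E_SP_w)$ extends it to all queries.

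By \eqref{eq:avg}, each of the sets $\{\pm\Delta>\sigma/(4\sqrt n)\}$ has measure less than $\beta^{1/8}$. By \eqref{eq:cap}, $|\ip zw|\le\rho\sigma\Lambda_1\le\sigma/(4\sqrt n)$ outside a set of measure $\beta$. So, outside a set of measure $3\beta^{1/8}$, the number $p=\E_{P_w}q$ satisfies
\[
(p-p_0)^2\le\frac{\sigma^2}{4n}\le\frac{p_0(1-p_0)}{4n}\le\frac{p(1-p)+|p-p_0|}{4n},
\]
and this makes $p_0$ a valid answer.

Let the oracle answer $p_0$ whenever it is valid, and fix the random seed of the algorithm. The run in which every answer is the $P_0$-mean has $Q$ fixed queries and a fixed output. The actual run agrees with it except with probability $3Q\beta^{1/8}$. By \eqref{eq:cap}, the fixed output succeeds with probability at most $\beta$.
\end{proof}

We apply the lemma to \eqref{eq:model} by conditioning on $(\alpha,\mu)$ and subtracting $\alpha$ from $x$. Then $w^*\sim\Pi$ with $v_0=\alpha/|\alpha|$ and $t=\mu/|\alpha|$, and the label is $Y=f(Z+\mu)+\zeta$. The next lemma controls the effect of $\mu$.

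\begin{lemma}\label{lem:shift}
Let $k\ge1$ and let $g\in L^2(\gamma)$ satisfy $\hat g(1)=\dots=\hat g(k)=0$. For $j\ge1$,
\[
\E[g(Z+\mu)H_j(Z)]^2\le\|g\|_{L^2(\gamma)}^2B_j(\mu),\qquad B_j(\mu):=\sum_{l\ge\max(j,k+1)}\binom lj\frac{\mu^{2(l-j)}}{(l-j)!}.
\]
If $\theta:=\max(\rho,\mu^2/k)\le\frac1{4e}$, then $\sum_{j\ge1}B_j(\mu)\rho^{\max(j,2)}\le60\rho^2(2e\theta)^{k-1}$.
\end{lemma}
\begin{proof}
The first claim follows from Cauchy--Schwarz and the identity
\[
H_l(z+\mu)=\sum_{j\le l}\binom lj^{1/2}\frac{\mu^{l-j}}{\sqrt{(l-j)!}}H_j(z).
\]
For the second, $l^i/i!\le e^l$ gives $\mu^{2(l-j)}/(l-j)!\le e^l\theta^{l-j}$ when $l>k$. Also $\rho^{\max(j,2)}\le\rho^2\theta^{j-2}$ for all $j\ge1$. Hence the sum is at most $\rho^2\sum_{l>k}(2e)^l\theta^{l-2}\le8e^2\rho^2(2e\theta)^{k-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $k=\lfloor(\frac{\pi^2}{24}-\frac\eps4)L^2\rfloor$, and take $f\in\cC_L$ with $\cG(f)>k$ from Theorem~\ref{thm:exp}(a). Write $Y_\mu=f(Z+\mu)+\zeta$ and suppose that $\E T(Y_\mu)^2\le1$. Since $\E[Z\mid Y_0]=0$, Jensen's inequality gives
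\[
1\ge\E\big[T(Y_0)^2e^{\mu Z-\mu^2/2}\big]\ge e^{-\mu^2/2}\,\E T(Y_0)^2 .
\]
So $g(z)=\E_\zeta T(f(z)+\zeta)$ has $\|g\|^2_{L^2(\gamma)}\le e^{\mu^2/2}$. It is a function of $f(z)$, so $\hat g(1)=\dots=\hat g(k)=0$. By Lemma~\ref{lem:shift}, the label $Y_\mu$ has $\Lambda_j^2\le e^{\mu^2/2}B_j(\mu)$.

We have $\E t^2=1/d$ and $\E\mu^2=\eta^2$. With probability at least $1-\delta/2$, therefore, $t^2\le4/(\delta d)$ and $\mu^2\le4\eta^2/\delta$. Condition on such a pair $(\alpha,\mu)$. Set $\rho^2=C_1/d'$, with $C_1=C_1(\delta)$ so large that $|t|\le\rho/2$ and $d\rho^2\ge C_0\log(2nQ/\delta)$. Let $W=\min\{L/\eta,(d')^{1/4}\}\ge W_0$. Then $\theta\le C/W^2$, and for $W_0$ large Lemma~\ref{lem:shift} gives
\[
\Gamma(\rho)\le\frac C{d'}\Big(\frac C{W^2}\Big)^{k-1}\le\frac1{32d'}\,W^{-(\frac{\pi^2}{12}-\eps)L^2}.
\]
If $n$ is below the stated bound, Lemma~\ref{lem:sq} bounds the conditional success probability by $\delta/2$. The total success probability is then at most $\delta$.\qed

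\subsection{Proof of Theorem~\ref{thm:upper}}
Let $k=\lceil(\frac{\pi^2}{24}+\frac\eps2)L^2\rceil$ and write $\mu=\eta Z$. We have
\[
F_1(\eta z)=\sum_{i\ge0}\sqrt{i+1}\,\hat f(i+1)\frac{\eta^iz^i}{\sqrt{i!}} .
\]
Let $P(z)=c_0\prod_i(z-z_i)$ be the part of degree at most $2k$. By Theorem~\ref{thm:exp}(b), it has a coefficient of modulus at least $e^{-2k}(\eta/\sqrt k)^k$. Every coefficient has modulus at most $2^{2k}M$, where $M=|c_0|\prod_i\max(1,|z_i|)$. Hence $M\ge(c\eta/L)^k$.

For $z\in\mathbb C$ we have $\max(1,|z|)/|Z-z|\le1+(1+|Z|)/|Z-\operatorname{Re}z|$. The logarithm of the right side has expectation bounded by an absolute constant. Thus $\E\log_+(M/|P(Z)|)\le Ck$, and by Markov's inequality $|P(Z)|\ge(c\eta/L)^k$ with probability at least $1-\delta/4$.

Choose $B$ with $\pr(|Z|>B)\le\delta/4$. Since $\sum j\hat f(j)^2\le L^2$, for $|z|\le B$ we have
\[
|F_1(\eta z)-P(z)|\le L\Big(\sum_{i>2k}\frac{(B\eta)^{2i}}{i!}\Big)^{1/2}\le(C\eta/L)^{2k}.
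\]
So for large $L$, with probability at least $1-\delta/2$, both $|\mu|\le B$ and
\[
|F_1(\mu)|\ge\tfrac12(c\eta/L)^k\ge(\eta/L)^{(\pi^2/24+\eps)L^2}.
\]
Given such a shift, $\hat v=\frac1n\sum y_i(x_i-\alpha)$ has mean $F_1(\mu)w^*$ and $\E|\hat v-\E\hat v|^2\le CdL^2/n$. By Chebyshev's inequality, $|\hat v-\E\hat v|\le|F_1(\mu)|/L$ except with probability $CL^{4-\eps L^2}\le\delta/2$. This gives $|\ip{\hat w}{w^*}|\ge1-1/L$.\qed

\section{Proofs for Section~\ref{sec:levels} and Theorem~\ref{thm:exp}}\label{app:levels}
Write $\FT g(\xi)=\int g(x)e^{-\ii\xi x}dx$. We use the classical facts
\[
\FT h_j=\sqrt{2\pi}(-\ii)^jh_j,\qquad|h_j|\le1,\qquad h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1},
\]
and Mehler's formula $\sum_je^{-2sj}h_j(x)^2=(\pi(1-e^{-4s}))^{-1/2}e^{-x^2\tanh s}$. The last gives, for every $s>0$,
\begin{equation}\label{eq:mehler}
|\bh(x)|^2\le C_s\exp(2sk-x^2\tanh s).
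\end{equation}

\subsection{Proof of Proposition~\ref{prop:levels}}
Choose $s>0$ with $\tanh s\ge(1-\eps/2)s$ in \eqref{eq:mehler}. For large $\omega$, the facts above give
\begin{equation}\label{eq:decay}
|\bh|\le\omega,\quad|\bh'|\le\omega^2,\quad|\FT\bh|=\sqrt{2\pi}|\bh|,\quad|\bh(x)|\le Ce^{-cx^2}\ \text{ for }|x|\ge\omega .
\end{equation}
Let $p=2\pi/\omega$ and $I=\{i\in\mathbb Z:|ip|\le2\omega\}$, so that $|I|\le\omega^2$. For $y\in[0,a]$ let $r=r(y)=(1-\eps)\pi/\omega-y$, and note that $\omega r\in[\eps\pi,(1-\eps)\pi]$. For $s=(s_i^\pm)\in\R^{2|I|}$ define
\[
\Phi(y,s)=\sum_{i\in I}\int_{ip-r-s_i^-}^{ip+r+s_i^+}\bh\,dx-\frac{2r}p\int_\R\bh\,dx-b(y).
\]
We look for a solution $s(y)$ of $\Phi(y,s)=0$ that is small in $C^1$.

\paragraph{The unperturbed wave.} Poisson summation gives $\sum_{i\in\mathbb Z}\bh(ip+t)=\frac1p\sum_{m\in\mathbb Z}\FT\bh(m\omega)e^{\ii m\omega t}$. By \eqref{eq:decay},
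\[
\Big|\sum_{i\in I}\bh(ip+t)-\frac1p\int\bh\,dx\Big|\le e^{-c\omega^2}\qquad\text{for }|t|\le p/2 .
\]
Integrating over $t\in[-r,r]$, and evaluating at $t=\pm r$, we obtain
\begin{equation}\label{eq:start}
|\Phi(y,0)|\le2\omega^{-10},\qquad|\partial_y\Phi(y,0)|\le2\omega^{-10}.
\end{equation}

\paragraph{Stability.} The matrix $J(y)=\partial_s\Phi(y,0)$ has columns $\bh(ip\pm r)$. We show that $JJ^\top\succeq\mathrm I$, by the standard computation for periodic nonuniform sampling (see \cite{Yen}). Let $\theta\in\R^{k+1}$ be a unit vector and $v=\ip\theta\bh$, so that $\int v^2dx=1$. Poisson summation and Parseval's identity give
\[
\sum_\pm\sum_{i\in\mathbb Z}v(ip\pm r)^2=\frac1{2\pi p}\int_0^\omega\sum_\pm\Big|\sum_{m\in\mathbb Z}\FT v(\xi+m\omega)e^{\pm\ii m\omega r}\Big|^2d\xi .
\]
By \eqref{eq:decay}, dropping the terms $i\notin I$ and $m\notin\{0,-1\}$ changes each side by at most $e^{-c\omega^2}$. For complex $A,B$,
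\[
\sum_\pm|A+Be^{\mp\ii\omega r}|^2=2|A|^2+2|B|^2+4\cos(\omega r)\operatorname{Re}(A\bar B)\ge2(1-\cos\pi\eps)(|A|^2+|B|^2).
\]
Also $\int_{-\omega}^\omega|\FT v|^2=2\pi-o(1)$. Hence $|J^\top\theta|^2\ge(2-o(1))(1-\cos\pi\eps)/p\ge1$.

The right inverse $K=J^\top(JJ^\top)^{-1}$ therefore has $\|K\|\le1$. By \eqref{eq:decay}, $\|J\|\le2\omega^2$ and $\|J'\|\le2\omega^3$, so $\|K'\|\le C\omega^5$. Likewise,
\begin{equation}\label{eq:second}
\|\partial_s\Phi(y,s)-J(y)\|\le\omega^2|s|,\qquad|\partial_y\Phi(y,s)-\partial_y\Phi(y,0)|\le2\omega^3|s| .
\end{equation}

\paragraph{The correction.} Put $\Theta(y,z)=\Phi(y,K(y)z)$ on the ball $|z|\le5\omega^{-10}$ of $\R^{k+1}$. By \eqref{eq:second}, $\|\partial_z\Theta-\mathrm I\|\le\frac12$. Together with \eqref{eq:start}, this shows that $z\mapsto z-\Theta(y,z)$ is a contraction of the ball into its interior. Its unique fixed point $z(y)$ is $C^1$ by the implicit function theorem. Moreover,
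\[
|z'|\le2|\partial_y\Theta|\le2\big(|\partial_y\Phi|+\|\partial_s\Phi\|\,\|K'\|\,|z|\big)\le C\omega^{-3}.
\]
So $s(y)=K(y)z(y)$ solves $\Phi(y,s(y))=0$, with $|s|\le5\omega^{-10}$ and $|s'|\le C\omega^{-3}$.

The functions $r_i^\pm(y)=r(y)+s_i^\pm(y)$ take values in $(0,p/2)$ and have derivative $-1+O(\omega^{-3})$. For $i\in I$, set $u=a$ on $[ip-r_i^-(a),ip+r_i^+(a)]$ and $u(ip\pm r_i^\pm(y))=y$ for $y\in[0,a]$. Set $u=0$ elsewhere. Then $u$ is $(1+\omega^{-2})$-Lipschitz and supported in $[-3\omega,3\omega]$. For $y\in[0,a)$, the set $\{u>y\}$ is the disjoint union of the intervals $(ip-r_i^-(y),ip+r_i^+(y))$. Since $2r/p=1-\eps-\omega y/\pi$, the equation $\Phi=0$ is \eqref{eq:levels}.\qed

\subsection{Proof of Theorem~\ref{thm:exp}(a)}
Apply Proposition~\ref{prop:levels} with a small parameter $\eps_0$ and
\[
b=0,\qquad\omega=\pi L(12^{-1/2}-2\eps_0),\qquad k=\lfloor(1-\eps_0)\omega^2/2\rfloor .
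\]
By \eqref{eq:span}, $\E[H_j(Z)\mathbf 1\{u(Z)>y\}]=0$ for all $y\in\R$ and $1\le j\le k$. Thus $\cG(u)>k$.

Also $\pr(u(Z)>y)=1-\eps_0-\omega y/\pi$ for $y\in[0,a)$. So $\omega u(Z)/\pi$ has the law of a uniform variable on $[-\eps_0,1-\eps_0]$ clipped to $[0,1-2\eps_0]$. Clipping moves this variable by at most $\eps_0$, so $u(Z)$ has standard deviation $\sigma\ge\frac\pi\omega(12^{-1/2}-\eps_0)$. For large $L$, the function $f=(u-\E u(Z))/\sigma$ therefore belongs to $\cC_L$, and $\cG(f)>k\ge(\frac{\pi^2}{24}-O(\eps_0))L^2$.\qed

\subsection{Proof of Theorem~\ref{thm:exp}(b)}
We use the Bohr--Favard inequality on the line, and an elementary comparison with a tent in the spirit of Kolmogorov's comparison theorem.

\begin{theorem}[Bohr, Favard; see \cite{Hor}]\label{thm:BF}
Let $m\in\{1,2\}$, and let $U:\R\to\R$ be bounded, with $U^{(m-1)}$ Lipschitz. If $\FT U$ vanishes on $(-\omega,\omega)$, then $\|U\|_\infty\le K_m\omega^{-m}\|U^{(m)}\|_\infty$, where $K_1=\pi/2$ and $K_2=\pi^2/8$.
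\end{theorem}

\begin{lemma}\label{lem:tent}
Let $g\ge0$ be $L$-Lipschitz on a bounded interval $I$ and vanish at its endpoints. If $A=\int_Ig$, then $\int_Ig^2\le\frac13LA|I|$.
\end{lemma}
\begin{proof}
Let $U$ be the primitive of $g$ that vanishes at the left endpoint. Since $|(g^2)'|\le2LU'$, we have $g^2\le2L\min(U,A-U)$. Hence
\[
\int_Ig^2=\int_Ig\,dU\le\int_0^A\sqrt{2L\min(s,A-s)}\,ds=\tfrac23A\sqrt{LA}.
\]
It remains to use $A\le L|I|^2/4$.
\end{proof}

Suppose that $f\in\cC_L$ has $|\hat f(j)|<e^{-2k}$ for all $1\le j\le k$, and put $\omega^2=(\frac{\pi^2}{12}+\eps)L^2$. We show that $\E f(Z)^2<1$ once $L$ is large, which is a contradiction. Note that $|f(x)|\le L\,\E|x-Z|\le L(1+|x|)$.

\paragraph{An approximate spectral gap.} Consider the entire functions
\[
G(z)=\int f(x)\phi(x-z)\,dx=\sum_{j\ge1}\hat f(j)\frac{z^j}{\sqrt{j!}},\qquad\Psi(z)=e^{z^2/4}G(z)=\sum_{l\ge0}c_lz^l .
\]
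Up to scaling, $\Psi$ is the Bargmann transform of $f$. The integral gives $|G(z)|\le L(2+|z|)e^{(\operatorname{Im}z)^2/2}$, so $|\Psi(z)|\le L(2+|z|)e^{|z|^2/4}$.

Let $z=t-\ii\xi$ with $|t|\le2\log L$ and $|\xi|\le\omega$. Then $\tau:=|z|^2/(2k)\le1-c$. Cauchy's estimates on the circle of radius $\sqrt{2k}$ give
\[
e^{-|z|^2/4}\sum_{l>k}|c_l||z|^l\le CL^2(\tau e^{1-\tau})^{k/2}\le e^{-ck}.
\]
The coefficients $c_0,\dots,c_k$ involve only $\hat f(1),\dots,\hat f(k)$, so
\[
e^{-|z|^2/4}\sum_{l\le k}|c_l||z|^l\le\sum_{j=1}^k|\hat f(j)|\frac{|z|^j}{\sqrt{j!}}\le\sqrt k\,e^{-2k+|z|^2/2}\le\sqrt k\,e^{-k}.
\]
For $g_t(x):=f(x)e^{-(x-t)^2/2}$ we conclude that
\[
|\FT g_t(\xi)|=\sqrt{2\pi}\,e^{-\xi^2/2}|G(z)|=\sqrt{2\pi}\,e^{-|z|^2/4}|\Psi(z)|\le e^{-ck}.
\]

\paragraph{Applying the Bohr--Favard inequality.} Let $\ell$ be the real function with $\FT\ell=\mathbf 1_{[-\omega,\omega]}\FT g_t$. Then $\|\ell\|_\infty+\|\ell'\|_\infty\le e^{-ck}$. The function $g_t-\ell$ has a bounded primitive $U$, with integrable Fourier transform $\mathbf 1_{|\xi|>\omega}\FT g_t(\xi)/(\ii\xi)$. Apply Theorem~\ref{thm:BF} to $g_t-\ell$ with $m=1$ and to $U$ with $m=2$. Writing $L_t$ for the Lipschitz constant of $g_t$, we get, for every interval $I$ of length at most $1$,
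\begin{equation}\label{eq:BF}
\|g_t\|_\infty\le\frac{\pi L_t}{2\omega}+e^{-ck},\qquad\Big|\int_Ig_t\Big|\le\frac{\pi^2L_t}{4\omega^2}+e^{-ck}.
\end{equation}
Now $L_t\le L+\sup_x|f(x)||x-t|e^{-(x-t)^2/2}$. The linear bound on $f$ gives $L_t\le CL\log L$. By \eqref{eq:BF}, it follows that $|f(t)|=|g_t(t)|\le C\log L$ for $|t|\le2\log L$.

For $|t|\le\log L$ we insert this improved bound into the supremum, to which the points $|x|>2\log L$ contribute $o(1)$. This gives $L_t\le L':=L+C\log L$. For such $t$, \eqref{eq:BF} becomes
\[
\|g_t\|_\infty\le C,\qquad\Big|\int_Ig_t\Big|\le A:=(1+o(1))\frac{\pi^2L}{4\omega^2}.
\]

\paragraph{Bounding the variance.} Let $J$ be an interval of length $L^{-1/2}$ with center $t$, where $|t|\le\log L$. Split $J\cap\{g_t\ne0\}$ into its components. Lemma~\ref{lem:tent} applies to $|g_t|$ on all but at most two of them. Each remaining component contributes at most $A\|g_t\|_\infty\le C/L$ to $\int_Jg_t^2$. Hence
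\[
\frac1{|J|}\int_Jf^2\le(1+o(1))\Big(\frac{L'A}3+\frac C{\sqrt L}\Big)=\frac{\pi^2L^2}{12\omega^2}+o(1).
\]
On $J$ the density $\phi$ varies by a factor $1+o(1)$. Such intervals tile a set containing $[-\frac12\log L,\frac12\log L]$, and the complement of that set contributes $o(1)$ to $\E f(Z)^2$. Therefore
\[
\E f(Z)^2\le\frac{\pi^2/12}{\pi^2/12+\eps}+o(1)<1,
\]
as claimed.\qed

\section{Proofs for small failure probability}\label{app:conf}
Put $D=\log(1/\delta)$, so that $\kappa=\kappa(\delta)=\log D/\log\log D$. Asymptotic notation refers to $\delta\to0$.

\subsection{Proof of Theorem~\ref{thm:conf}(a)}
We build a link for which, at one distant shift $R$, the first $M$ powers of the link are all orthogonal to $H_1,\dots,H_k$. Gaussian noise then hides the higher powers. Set $\eps_0=\eps/8$ and
\[
R^2=2(1-2\eps_0)D,\qquad k=\lceil\log D\rceil,\qquad M=\lfloor(1-\eps_0)R^2/\log k\rfloor .
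\]

\paragraph{The link.} Fix $L'\in(1,L)$ and a compactly supported, piecewise linear $f_0\in\cC_{L'}$ with a corner at $\frac12$. To obtain one, take an odd function that has slopes close to $1$ on a long interval and then returns to zero with slope $-1$, and normalize it. Choose $B\ge1$ such that $|f_0|\le B$ and $f_0$ is supported in $[-B,B]$.

We use Proposition~\ref{prop:levels} with parameter $\frac14$ and $\omega=2\sqrt k$, so that $a=\pi/(4\sqrt k)$. Let $\ell_0,\dots,\ell_{M-1}$ be the orthonormal Legendre polynomials of $[0,a]$, and let $S_m(y)=\int_0^y\ell_m$. Define
\[
b(y)=-\sum_{m<M}\ell_m(y)\int S_m(f_0(R+z))\,\bh(z)\,dz .
\]
The integrands vanish unless $|z+R|\le B$. There $|\bh(z)|\le e^{-(1-o(1))R^2/2}$, by \eqref{eq:mehler} with $s$ arbitrarily large and because $k=o(R^2)$. The standard Legendre polynomials satisfy $|P_m|\le1$ and $|P_m'|\le m^2$ on $[-1,1]$, and $|P_m(x)|\le(2|x|)^m$ outside it. Hence, on $[0,a]$,
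\[
|b|,|b'|\le(C/a)^Me^{-(1-o(1))R^2/2}=e^{-(\eps_0-o(1))R^2/2}\le\omega^{-10}.
\]
Let $u$ be given by the proposition, and put $\tilde f=f_0+u(\cdot-R)$. The two summands have disjoint supports, so $\tilde f$ is $L'$-Lipschitz and $|\tilde f|\le B$.

We have $S_m(u)=\int_0^a\ell_m(y)\mathbf 1\{u>y\}\,dy$. So \eqref{eq:levels} gives, for some scalars $c_m$,
\[
\int S_m(\tilde f(R+z))\bh(z)\,dz=\int S_m(f_0(R+z))\bh(z)\,dz+c_m\int\bh+\int_0^a\ell_mb=c_m\int\bh .
\]
The $S_m$ and the constants span the polynomials of degree at most $M$. By \eqref{eq:span},
\begin{equation}\label{eq:powers}
\E[\tilde f(R+Z)^mH_j(Z)]=0\qquad\text{for }0\le m\le M,\ 1\le j\le k .
\end{equation}
The standard deviation $\sigma$ of $\tilde f(Z)$ tends to $1$, so $f=(\tilde f-\E\tilde f(Z))/\sigma$ belongs to $\cC_L$. After a known affine change of the labels, we may work with $\tilde f$ and noise $\tilde\zeta\sim\cN(0,\tilde\nu^2)$, where $\tilde\nu=\sigma\nu\ge\nu/2$.

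\paragraph{Bounding the coefficients.} Let $|\mu-R|\le\delta^{\eps_0}$ and $Y=\tilde f(\mu+Z)+\tilde\zeta$. The first coordinate of \eqref{eq:levels} at $y=0$ gives $\pr(u(Z)=0)=\frac14+o(1)$. Hence $\pr(\tilde f(\mu+Z)=0)\ge\frac15$, and the law of $Y$ dominates $\frac15\cN(0,\tilde\nu^2)$.

If $\E T(Y)^2\le1$, we can therefore write $T(\tilde\nu\,\cdot)=\sum_mT_mH_m$ with $\sum T_m^2\le5$. Then
\[
g(z):=\E\,T(\tilde f(R+z)+\tilde\zeta)=\sum_{m\ge0}T_m\frac{(\tilde f(R+z)/\tilde\nu)^m}{\sqrt{m!}} .
\]
Split $g=g_1+g_2$ according to whether $m\le M$ or $m>M$. By Cauchy--Schwarz, $|g_1|\le C$ and $g_2^2\le C^M/M!$. By \eqref{eq:powers}, Lemma~\ref{lem:shift} applies to $g_1$. Since $\E[T(Y)H_j(Z)]=\E[g(Z+\mu-R)H_j(Z)]$, we obtain
\[
\Lambda_j^2\le CB_j(\mu-R)+C^M/M!\qquad\text{for all }j\ge1 .
\]

\paragraph{Combining the estimates.} The variable $|\alpha|^2-\mu^2\sim\chi^2_{d-1}$ is independent of $\mu$. So the event
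\[
|\mu-R|\le\delta^{\eps_0},\qquad|\alpha|^2-\mu^2\ge d/4
\]
has probability at least $\delta^{\eps_0}\phi(R+1)=\delta^{1-\eps_0+o(1)}>2\delta$. On this event $|t|\le2(R+1)/\sqrt d$.

Set $\rho^2=C_1D/d'$, with $C_1$ so large that $|t|\le\rho/2$ and $d\rho^2\ge C_0\log(2nQ)$. Since $d'\ge\delta^{-\eps}$, we have $\max(\rho,(\mu-R)^2/k)\le\delta^{\eps_0}$. Lemma~\ref{lem:shift} gives
\[
\Gamma(\rho)\le\frac{CD}{d'}\Big(e^{-cD\log D}+\frac{C^M}{M!}\Big)\le\frac{\delta^{(2-\eps)\kappa}}{32d'} .
\]
In the last step we used $\log(M!/C^M)=(2+o(1))(1-\eps_0)(1-2\eps_0)D\kappa$. If $n<d'\delta^{-(2-\eps)\kappa}$, Lemma~\ref{lem:sq} shows that on this event the algorithm fails with probability at least $\frac12$. Its total failure probability then exceeds $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:conf}(b) and (c)}
We first show that a nonnegative function which is very small near $\mu_0$ has a detectable first Hermite coefficient at most nearby shifts.

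\begin{lemma}\label{lem:local}
Let $\delta\le\delta_0(L)$, let $N\in[2,\log D]$ be even, and put $k=2N$. Suppose that $g\ge0$ and $\mu_0\in\R$ satisfy:
\begin{enumerate}
\item[(i)] $g(\mu_0+z)\le(1+L|z|)^D$ for all $z$;
\item[(ii)] $A:=\E g(\mu_0+Z)\ge\delta^{3/2}$;
\item[(iii)] $g(\mu_0+z)\le3^{-N}A/4$ for $|z|\le3/\sqrt N$.
\end{enumerate}
Then $|\E[g(\mu+Z)Z]|\ge\delta^{2k}$ for all $\mu$ with $|\mu-\mu_0|\le D^{-3k}$, outside a set of Lebesgue measure at most $2k\delta^2$.
\end{lemma}
\begin{proof}
Let $z_1$ be the least positive zero of $H_N$. The function $H_N(z)e^{-z^2/4}$ solves $v''+(N+\frac12-\frac{z^2}4)v=0$, so Sturm comparison gives $z_1\le\pi/(2\sqrt N)$. The polynomial $V(z)=H_N(z)/(z^2-z_1^2)$ is orthogonal to $H_N$, so $\E[Z^2V^2]=z_1^2\E V^2$. Define
\[
P(z)=1+\frac{(z^2-2z_1^2)V(z)^2}{z_1^2\,\E V(Z)^2}.
\]
Then $\deg P\le k$, $\E P(Z)=0$, and $P(z)\ge1$ for $|z|\ge3/\sqrt N$. The hypercontractive bound $\|q\|_4^2\le3^{\deg q}\|q\|_2^2$, applied to $zV$ and $V$, gives $\|P\|_2\le3^N$. By (iii), $\E[g(\mu_0+Z)P(Z)]\ge A/2$.

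Let $G(\mu)=\E g(\mu+Z)$, so that $G^{(j)}(\mu)=\sqrt{j!}\,\E[g(\mu+Z)H_j(Z)]$. Expanding $P$ in Hermite polynomials, we find $j\in[1,k]$ with
\[
|G^{(j)}(\mu_0)|\ge A/(2\sqrt k\,3^N)\ge3^{-k}A .
\]
The identity $\sqrt{l!}\,H_l(x)=\E(x+\ii Z)^l$ gives $\sqrt{l!}\,|H_l(x)|\le(|x|+\sqrt l)^l$. Hence, for $|s|\le1/D$,
\[
|G^{(j+1)}(\mu_0+s)|\le\E\big[g(\mu_0+Z)(|Z-s|+\sqrt{k+1})^{k+1}e^{sZ}\big]\le e(2D)^{k+1}A+e^{-D^2/4}\le D^{2k}A .
\]
Here we split at $|Z|=D$ and used (i) and (ii). It follows that $|G^{(j)}|\ge(3^{-k}-D^{-k})A\ge\delta^2$ on $J=[\mu_0-D^{-3k},\mu_0+D^{-3k}]$.

If $j=1$ we are done. Otherwise we use the classical sublevel set argument (see \cite{CCW}). Put $i=j-1$, and suppose that $E=\{\mu\in J:|G'(\mu)|\le\delta^{2j}\}$ has positive measure. Choose $x_0,\dots,x_i\in E$ with $|x_l-x_{l'}|\ge|l-l'||E|/i$. The divided difference of $G'$ at these points has modulus at least $\delta^2/i!$ and at most $\delta^{2j}(2i/|E|)^i/i!$. Hence $|E|\le2i\delta^2$.
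\end{proof}

Let $R^2=2\log(4/\delta)$, so that $\pr(|\mu|>R)\le\delta/4$. Choose $B\ge1$ with $L\|(|Z|-B)_+\|_2<\frac12$. Every $f\in\cC_L$ has oscillation at least $1$ on $[-B,B]$, since otherwise its $L^2(\gamma)$-distance to a constant would be less than $1$. So, for every $y_0\in\R$, we have $|f-y_0|\ge\frac14$ on a subinterval of $[-B,B]$ of length $1/(4L)$. For $|\mu_0|\le R$ this gives
\begin{equation}\label{eq:far}
\pr\big(|f(\mu_0+Z)-y_0|\ge\tfrac14\big)\ge\frac{\phi(R+B)}{4L}=\delta^{1+o(1)}.
\end{equation}

\paragraph{Gaussian noise.} Choose even integers $N\sim\log D/(\log\log D)^2$ and $m\sim(2+\frac\eps2)D/\log\log D$, and put $k=2N$. The estimator computes
\[
\hat v_l=\frac1n\sum_{i\le n}(y_i/R)^l(x_i-\alpha),\qquad1\le l\le m,
\]
and outputs the direction of the longest of these vectors. Given $\alpha$, each $\E\hat v_l$ is a multiple of $w^*$.

For $|\mu_0|\le R$ let $g=(f-f(\mu_0))^m$. Condition (i) of Lemma~\ref{lem:local} holds because $m\le D$. By \eqref{eq:far}, $A\ge4^{-m}\delta^{1+o(1)}=\delta^{1+o(1)}$, which gives (ii). Condition (iii) holds because $(3L/\sqrt N)^m=\delta^{1+\eps/4+o(1)}$.

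Cover $[-R,R]$ by $e^{o(D)}$ intervals of radius $D^{-3k}$ centered in $[-R,R]$. The exceptional sets of the lemma have total measure at most $\delta/4$. So, with probability at least $1-\delta/2$, we have $|\mu|\le R$ and $|\E[g(\mu+Z)Z]|\ge\delta^{2k}$ for one of the centers $\mu_0$. Condition on such a shift.

Let $T(y)=\E(y-f(\mu_0)+\ii\zeta')^m$, where $\zeta'$ is an independent copy of $\zeta$. The law of $\zeta+\ii\zeta'$ is rotation invariant, so $\E\,T(f(x)+\zeta)=g(x)$. Write $T(y)=\sum_{l\le m}t_l(y/R)^l$. Since $|f(\mu_0)|\le L(1+R)$ and $m\le R^2$,
\[
\sum_l|t_l|\le\E(R+|f(\mu_0)|+|\zeta'|)^m\le(CR)^m .
\]
Therefore some $l\in[1,m]$ has $|\E\hat v_l|\ge\lambda:=\delta^{2k}(CR)^{-m}$.

Since $\|y\|_{4m}\le CR$, we have $\E|\hat v_l-\E\hat v_l|^2\le C^md/n$ for every $l$. If $n\ge2mC^md/(\delta^3\lambda^2)$, then all these errors are at most $\delta\lambda$ with probability at least $1-\delta/2$. In that case the longest $\hat v_l$ has length at least $(1-\delta)\lambda$ and lies within $\delta\lambda$ of $\R w^*$. Hence $|\ip{\hat w}{w^*}|\ge1-\delta$. Finally,
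\[
\log\frac{2mC^m}{\delta^3\lambda^2}=m\log D+O(m+kD)=\Big(2+\frac\eps2+o(1)\Big)D\kappa,
\]
which proves (b).

\paragraph{Noiseless labels.} Take $N=2\lceil288L^2\rceil$, so that $3L/\sqrt N\le\frac18$. For $|\mu_0|\le R$, let $y_0\in\frac18\mathbb Z$ be nearest to $f(\mu_0)$, and let $g=\mathbf 1\{|f-y_0|\ge\frac14\}$. Then $g(\mu_0+z)=0$ for $|z|\le3/\sqrt N$, and by \eqref{eq:far} Lemma~\ref{lem:local} applies.

Replace the powers $(y/R)^l$ in the estimator by the $O(LR)$ indicators $\mathbf 1\{|y-y_0|\ge\frac14\}$, for $y_0\in\frac18\mathbb Z$ with $|y_0|\le L(R+2)$. The same covering and Chebyshev arguments apply, now with $\lambda=\delta^{4N}$ and mean squared errors at most $d/n$. Thus $n\ge d\,\delta^{-8N-4}$ suffices, which proves (c).\qed

\end{document}
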